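# Predictive Complexity on Individual Sequences for Bounded Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary on-line prediction game has a universal algorithm, optimal to within an additive constant on all sequences, only if it is mixable (Kalnishkan, Vovk, Vyugin). We recover universality without mixability by letting the accuracy depend on the sequence. Every bounded convex computable game with finitely many outcomes, including the absolute-loss game, has a single superloss process with the following property. If on an infinite sequence some prediction algorithm has regret $O(r(n))$ with respect to every algorithm, where $r\ge1$ is nondecreasing, then the process has regret $O(r(n)^{1+\varepsilon})$ there for every $\varepsilon>0$. In particular, it is optimal to within a constant wherever some algorithm is. For the absolute-loss game, no fixed bound of the form $r^{1+o(1)}$ is attainable, even by a non-computable strategy. For sequences drawn from a computable source, we determine the best regret up to logarithmic factors and characterize when it is bounded.

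## Contents

1. Introduction
2. Preliminaries
3. The Main Result and the Idea of the Proof
4. Computable Sources
5. General On-line Problems

References; Appendices A–E

## 1 Introduction

A prediction algorithm reads outcomes one at a time, predicts each from its predecessors, and pays a loss. For the logarithmic loss, the work of Kolmogorov and Levin [ZL70] yields a procedure which, if allowed to run forever, matches every algorithm to within a constant. Vovk and Watkins [VW98] extended this to mixable games. The loss of such a procedure is called predictive complexity. Kalnishkan, Vovk, and Vyugin [KVV04] proved that for binary games mixability is also necessary.

This excludes the absolute-loss game, which counts the expected mistakes of a randomized predictor. The known substitute is weak predictive complexity [KV02a, KV02b], which permits an error of order $\sqrt n$ on all strings of length $n$. The obstruction, however, concerns particular sequences. On tosses of a fair coin, almost surely no algorithm is optimal to within a constant. On tosses of a coin that shows 1 with probability $1/4$, always predicting 0 almost surely is. Each sequence thus has its own attainable accuracies, reached by algorithms tailored to it. Can one procedure reach all of them?

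For bounded convex computable games with finitely many outcomes it can, up to an arbitrarily small increase in the exponent (Theorem 1). Bounded regret stays bounded, and no stochastic assumption is made. For the absolute-loss game we determine exactly which increases in regret suffice (Theorem 2). For the simple prediction game, which is not convex, even bounded regret cannot be preserved (Theorem 3). Theorem 4 describes the attainable accuracy for computable sources. Theorem 5 extends the construction, without semicomputability, to bounded convex problems with arbitrary outcomes and movement costs.

The closest earlier work is on adaptive regret bounds. FlipFlop [REGK14] and SMART [BBY24] match, up to a constant factor, the smaller of a worst-case bound and the regret of one algorithm, Follow the Leader. Koolen, Grünwald, and van Erven [KGE16] adapt to stochastic Bernstein conditions. Skouras and Dawid [SD98] study almost sure optimality to within a constant for the square loss. Here every algorithm may serve as the benchmark on every sequence, and its regret is measured against all algorithms. We know of no earlier result of this kind for a non-mixable game.

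Several ingredients are borrowed. Paying for larger stakes out of earlier gains goes back to Even-Dar et al. [EKMW08]. Chains of combinations that lose almost nothing to one component appear in [KP11, DM19]. The worst-case part of Theorem 1 adapts the asymmetric update of [EKMW08, SNL14]. The lower bounds use a construction in the style of Ville [Vil39] and a Doob transform. The main new step turns each failed attempt to catch up with an algorithm into a gain over that algorithm by one of finitely many fixed rivals.

## 2 Preliminaries

### 2.1 Games and Superpredictions

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of an outcome space, a prediction space, and a loss function $\lambda(\omega,\gamma)$. Until Sect. 5, $\Omega$ is finite. All games are *bounded*, and we normalize the losses to lie in $[0,1]$.

A *superprediction* is a vector $s\in[0,1]^\Omega$ such that $s\ge\lambda(\cdot,\gamma)$ for some $\gamma$. The set $S$ of superpredictions is assumed to be closed. The game is *convex* if $S$ is convex.

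The game is *computable* if, given a rational $\delta>0$, one can compute a finite set of rational vectors within Hausdorff distance $\delta$ of $S$ in the maximum norm. Adding $\delta$ to all coordinates and truncating at 1 turns this set into a $2\delta$-net contained in $S$.

Two examples have $\Omega=\{0,1\}$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$. The *absolute-loss game*, with $\Gamma=[0,1]$, is convex. The *simple prediction game*, with $\Gamma=\{0,1\}$, is not.

We write $\Lambda$ for the empty string and $y\sqsubseteq x$ if $y$ is a prefix of $x$, possibly equal to $x$. An infinite sequence $\alpha$ has elements $\alpha_t$ and prefixes $\alpha^n$.

A *strategy* $A$ is a partial map from $\Omega^*$ to $S$. It *works on* $\alpha$ if it is defined on every $\alpha^n$. Its loss is
$$\mathrm{Loss}_A(\alpha^n)=\sum_{t=1}^n A(\alpha^{t-1})(\alpha_t).$$
An *algorithm* is a partial computable strategy with rational values. Rationality is no real restriction, since rounding upwards with error $2^{-t}$ on trial $t$ costs at most 1 in total.

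### 2.2 Superloss Processes

A function $L:\Omega^*\to(-\infty,+\infty]$ satisfies the *step condition* if for every $y$ there is $s\in S$ with
$$L(y\omega)\ge L(y)+s(\omega)\qquad\text{for all }\omega\in\Omega.$$
It is a *superloss process* [VW98] if, in addition, $L(\Lambda)=0$ and $L$ is semicomputable from above. By choosing such an $s$ at each $y$, we see that a superloss process is bounded below by the loss of a total, possibly non-computable, strategy.

Predictive complexity in the usual sense is a superloss process that exceeds no other by more than a constant.

### 2.3 Optimality on a Sequence

A *rate* is a nondecreasing function $r:\{0,1,\dots\}\to[1,\infty)$, not necessarily computable. A function $F$ is *$r$-optimal on* $\alpha$ if, for every algorithm $B$ working on $\alpha$, there is $C$ such that
$$F(\alpha^n)\le \mathrm{Loss}_B(\alpha^n)+Cr(n)\qquad\text{for all }n.$$
The constant may depend on both $B$ and $\alpha$. For $r\equiv1$ we say that $F$ is *optimal on* $\alpha$. A strategy has these properties if it works on $\alpha$ and its loss has them.

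## 3 The Main Result and the Idea of the Proof

**Theorem 1.** *Every bounded convex computable game with finitely many outcomes has a superloss process $\mathcal K$ with the following properties.*

*(i) For every sequence $\alpha$ and every rate $r$, if some algorithm is $r$-optimal on $\alpha$, then $\mathcal K$ is $r^{1+\varepsilon}$-optimal on $\alpha$ for every $\varepsilon>0$. In particular, $\mathcal K$ is optimal on every sequence on which some algorithm is optimal.*

*(ii) For every superloss process $L$ there is $C$ such that $\mathcal K(x)\le L(x)+C\sqrt{|x|\ln(|x|+1)}$ for all strings $x$.*

Part (i) is the main result. Part (ii) shows that $\mathcal K$ also keeps the guarantee of weak predictive complexity, up to a factor of $\sqrt{\ln n}$.

The $\varepsilon$ in part (i) is necessary.

**Theorem 2.** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing. For the absolute-loss game the following are equivalent.*

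*(a) There is a superloss process which, for all $\alpha$ and $r$, is $\varphi(r)$-optimal on $\alpha$ whenever some algorithm is $r$-optimal on $\alpha$.*

*(b) There is a total strategy, computable or not, with the same property.*

*(c) $\liminf_{v\to\infty}\ln\varphi(v)/\ln v>1$.*

Convexity cannot simply be omitted either.

**Theorem 3.** *In the simple prediction game, no superloss process and no total strategy is optimal on all sequences on which some algorithm is optimal.*

The hypothesis of Theorem 1(i) concerns algorithms. We do not know whether it can be weakened to the existence of an $r$-optimal superloss process. Unbounded losses are not treated.

To explain the proof of Theorem 1, suppose that we follow a strategy $A$ and want to catch up with $B$, while losing at most a small amount $\pi$ to $A$. Let $d_t$ be the loss of $A$ minus the loss of $B$ on trial $t$. Predicting $(1-h)A+hB$ gains $hd_t$ over $A$. We call $h$ the *stake*.

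Choose a tolerance $\tau$ and start with a tiny stake. If $B$ gains enough, our profit pays for a larger stake, and eventually for $h=1$. If $B$ falls back by $\tau$ during one of these stages, we abandon the attempt and increase $\tau$. A rival that followed $A$ during that stage, and $B$ otherwise, has then beaten $B$ by $\tau$. Hence the tolerance grows only when $B$ is shown to be suboptimal.

Reaching $h=1$ in $k$ jumps costs regret of order $\tau^{1+2/k}$ and requires $k+1$ rivals. The same rivals must serve for all attempts, because we have no control over the constants in the definition of $r$-optimality. This is the origin of $\varepsilon$.

The next lemma makes the argument precise. Its terms $|h_t-h_{t-1}|$ and $N_i$ are needed only for Sect. 5.

**Lemma 1.** *Let $k\ge1$ be an integer and $\pi\in(0,1]$ a rational. There is a rule that reads $d_1,d_2,\ldots\in[-1,1]$ and, before reading $d_t$, announces a rational stake $h_t\in[0,1]$ and a label $c_t\in\{0,\dots,k\}$, with the following property.*

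*Put $h_0=0$ and $c_0=-1$. Let $N_i(n)$ count the $t\le n$ for which exactly one of $c_{t-1},c_t$ equals $i$, and let*
$$G_i(n)=-\sum_{t\le n:\,c_t=i}d_t-N_i(n),\qquad \rho_n=\max\Big(1,\max_{i,\;n'\le n}G_i(n')\Big).$$
*Then for all $n$,*
$$\sum_{t\le n}\big(h_td_t-|h_t-h_{t-1}|\big)\ge-\pi,\tag{1}$$
$$\sum_{t\le n}\big((1-h_t)d_t+|h_t-h_{t-1}|\big)\le C(k,\pi)\,\rho_n^{(1+2/k)^2}.\tag{2}$$
*On rational inputs the rule is computable, uniformly in $k$ and $\pi$.*

It remains to apply the rule to all programs at once, without knowing which of them halt, in such a way that the total loss is semicomputable. A priority construction does this. Lemma 1 is proved in Appendix A, Theorem 1 in Appendix B, and Theorems 2 and 3 in Appendix C.

## 4 Computable Sources

### 4.1 Definitions

For a distribution $P$ on $\Omega$, let $e_P(s)=\mathbf E_Ps-\min_{s'\in S}\mathbf E_Ps'$ be the excess risk of $s$. For $\tau\ge1$, put
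$$\Delta(P,\tau)=\max_{s,s'\in S}\Big(\tfrac1\tau\mathbf E_P(s-s')^2-e_P(s)-e_P(s')\Big).$$
This number lies in $[0,1/\tau]$ and is nonincreasing in $\tau$. It measures the failure at $P$ of the Bernstein condition, a stochastic counterpart of mixability [EGM+15].

A *computable source* assigns to each string $y$ a distribution of the next outcome, computable uniformly in $y$. Let $P_t$ be the distribution assigned to $\alpha^{t-1}$, and define the rate
$$\theta(n)=\min\Big\{\tau\in\{2,4,8,\dots\}:\ \sum_{t\le n}\Delta(P_t,\tau)\le\tau\Big\}.$$

### 4.2 An Analytical Characterization

**Theorem 4.** *Let the game be as in Theorem 1, and let $\alpha$ be drawn from a computable source. There is an algorithm $A$, depending only on the game and the source, such that the following hold almost surely.*

*(i) $A$ is $\theta\ln\ln(8\theta)$-optimal on $\alpha$. The same regret bound holds with respect to every superloss process.*

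*(ii) For every rate $r$, if some algorithm is $r$-optimal on $\alpha$, then $\theta/\ln^2\theta=O(r)$.*

*Consequently, almost surely $|\mathcal K(\alpha^n)-\mathrm{Loss}_A(\alpha^n)|=O(\theta(n)^{1+\varepsilon})$ for every $\varepsilon>0$, and an optimal algorithm on $\alpha$ exists if and only if*
$$\sum_{t=1}^\infty\Delta(P_t,\tau)<\infty\quad\text{for some }\tau.\tag{3}$$

The proof is in Appendix D. Part (i) is a standard martingale estimate.

Consider the absolute-loss game, and let $p\le1/2$ be the probability of 1. Every $s\in S$ is within $s(0)$ of the vector $(0,1)$ in the maximum norm, and $e_P(s)\ge(1-2p)s(0)$. Hence $e_P(s)+e_P(s')\ge(1-2p)\mathbf E_P(s-s')^2$, with equality for the pair $(0,1),(1,0)$. By symmetry, for all $p$,
$$\Delta(P,\tau)=\max\big(0,\ 1/\tau-|1-2p|\big).$$
Thus (3) says that $\liminf_t|p_t-1/2|>0$. If $|1-2p_t|=t^{-a}$ for a rational $a\in(0,1/2]$, then $\theta(n)$ is of order $n^a$. So every such $a$ occurs as the best exponent of regret, and $\mathcal K$ attains all of them.

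## 5 General On-line Problems

Let $\Omega$ now be an arbitrary set, and let $\Gamma$ be a convex set with a fixed initial point $\gamma_0$. The loss on trial $t$ is $\lambda(\omega_t,\gamma_{t-1},\gamma_t)\in[0,1]$, jointly convex in the last two arguments. Strategies are total and choose $\gamma_t\in\Gamma$ from the earlier outcomes. Nothing changes if all strategies also see $\omega_t$.

This covers on-line convex optimization with bounded losses. It also covers randomized algorithms for finite metrical task systems with bounded task costs, such as paging. There $\Gamma$ is the simplex of distributions on the states, and the movement cost is the transportation distance.

Take strategies $A,B$, parameters $k,\pi$, and a delay $j\ge0$. Feed the rule of Lemma 1 with the loss of $A$ minus the loss of $B$ on the trials $t>j$.

- The *merger* chooses $(1-h_t)A+h_tB$, where $h_t=0$ for $t\le j$.
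- The $i$th *rival* follows $A$ when $t>j$ and $c_t=i$, and follows $B$ otherwise.

A class of strategies is *closed* if it contains all mergers and rivals of its members. Every countable class is contained in a countable closed class.

**Theorem 5.** *For every such problem and every nonempty countable closed class $\mathcal C$, there is a strategy $U$ with the following property. For all $B\in\mathcal C$ and $\varepsilon>0$ there are a finite set $\mathcal R\subseteq\mathcal C$ and a constant $C$ such that, for all finite strings $x$,*
$$\mathrm{Loss}_U(x)\le\mathrm{Loss}_B(x)+C\Big(1+\max_{R\in\mathcal R,\ y\sqsubseteq x}\big(\mathrm{Loss}_B(y)-\mathrm{Loss}_R(y)\big)\Big)^{1+\varepsilon}.$$

The proof is in Appendix E. For example, in the absolute-loss game the primitive recursive strategies with rational predictions form a closed class. This class can be listed effectively, so the strategy $U$ constructed in the proof is computable.

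## Appendix A: Raising the Stakes

*Proof of Lemma 1.* Put
$$\tau_1=8,\qquad q_m=\big\lceil(2\tau_m^2/\pi)^{1/k}\big\rceil,\qquad\tau_{m+1}=16q_m\tau_m.$$
Since $\tau_{m+1}\ge16\tau_m$, we have
$$\sum_m\frac1{\tau_m}<1,\qquad\sum_{l<m}3q_l\tau_l\le\frac{\tau_m}5.\tag{4}$$

The rule makes attempts $m=1,2,\dots$. Attempt $m$ proceeds through stages $i=0,\dots,k$. In stage $i$ the label is $i$ and the stake is $h=q_m^{\,i-k}$. Let $D$ be the sum of the inputs read during the current stage.

- As soon as $D\le-\tau_m$, the attempt *fails*, and attempt $m+1$ starts on the next trial.
- If $i<k$, then as soon as $D\ge2q_m\tau_m$, the stage *succeeds*, and stage $i+1$ starts on the next trial.

Stage $k$ can end only by failure. Charging each stage $2h$ when it begins covers all the terms $|h_t-h_{t-1}|$.

*Inequality (1).* At any moment, a stage of attempt $m$ contributes at least
$$h(D-2)\ge-h(\tau_m+3)\ge-\tfrac32h\tau_m.$$
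A successful stage contributes at least $h(2q_m\tau_m-2)\ge\frac32q_mh\tau_m$. This covers the worst contribution of the next stage, whose stake is $q_mh$. So the whole attempt contributes, at any moment, at least $-\frac32q_m^{-k}\tau_m\ge-\pi/\tau_m$. Now apply (4).

*Inequality (2).* A stage of attempt $l$ contributes at most $(1-h)D+2\le3q_l\tau_l$, because either $D<2q_l\tau_l+1$ or $h=1$. By (4), the left-hand side of (2) is at most $(k+1)\tau_{m+1}$ throughout attempt $m$.

A completed stage of attempt $l$ with label $i$ lowers $G_i$ by at most $D+2\le3q_l\tau_l$. Each attempt has at most one such stage. Therefore, when attempt $m$ fails in stage $i$,
$$G_i\ge\tau_m-2-\tau_m/5\ge\tau_m/2.$$
Thus $\rho_n\ge\tau_{m-1}/2$ throughout attempt $m\ge2$. Also $\tau_{l+1}\le32(2/\pi)^{1/k}\tau_l^{1+2/k}$ for every $l$. Applying this twice bounds $\tau_{m+1}$ by a constant times $\rho_n^{(1+2/k)^2}$. During attempt 1, the bound $(k+1)\tau_2$ is itself a constant. $\square$

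## Appendix B: Proof of the Main Result

### Accounts

Take an effective list of all partial computable maps from strings to rational vectors, in which each map occurs infinitely often. Replace each output on trial $t$ by a nearest point of a computable $2^{-t}$-net in $S$. This gives an effective list of algorithms $B_1,B_2,\dots$. Every algorithm has, for infinitely many $j$, the same domain as $B_j$ and a total loss within 1 of that of $B_j$.

Let $E_N(y)$ be the set of $i\le N$ such that $B_i$ halts within $N$ steps on every prefix of $y$. We call $N$ the *time*. The set $E_N(y)$ grows with $N$ and shrinks when $y$ is extended.

An *account* is a nonempty finite set $J$ of positive integers. With $j=\max J$, it runs the rule of Lemma 1 with $k=j$ and $\pi=\pi_J=4^{-j}$. Note that $\sum_J\pi_J=1/2$.

The account $J$ is *pending* at $y$ as long as $E_N(y)\cap[1,j]$ is a proper subset of $J$. At the first time this fails, $J$ becomes *settled* at $y$. If $E_N(y)\cap[1,j]=J$ at that time, $J$ is *called* at $y$. Thus the accounts called at $y$ are exactly the nonempty initial segments of the sets $E_N(y)$. They are served in order of calling time, with ties broken by increasing $\max J$.

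At each $y$ we keep a current vector $a\in S$, initially $(1,\dots,1)$. When $J$ is served, it replaces $a$ by
$$(1-h)a+hB_j(y),$$
where $h$ is the next stake of its rule. The new vector belongs to $S$ by convexity. On the branch $y\omega$, the rule then reads $d=a(\omega)-B_j(y)(\omega)$, where $a$ is the vector that $J$ found. At strings where $J$ is not called, its rule reads nothing.

This defines the construction by induction on $|y|$. If $J$ is called at $y$ at time $N$, then $J\subseteq E_N(y')$ for all $y'\sqsubseteq y$. So $J$ is settled at all these prefixes by time $N$, and all earlier inputs of its rule are known. Consequently, everything that happens at $y$ up to time $N$ is computable from $(y,N)$.

### The process

Let $g_J(y,\omega)=hd$ be the amount by which $J$ lowers coordinate $\omega$ of the current vector at $y$. Put $g_J(y,\omega)=0$ if $J$ is not called at $y$. Define the *capital* of $J$ by
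$$W_J(x)=\pi_J+\sum_{y\omega\sqsubseteq x}g_J(y,\omega)$$
if $J$ is eventually settled at every proper prefix of $x$, and by $W_J(x)=0$ otherwise.

By (1), $W_J\ge0$. The functions $W_J$ are uniformly semicomputable from below: output 0 until $J$ is settled at all proper prefixes of $x$, and then output the exact value. Hence
$$F_0(x)=|x|+\tfrac12-\sum_JW_J(x)$$
is semicomputable from above, and $F_0(\Lambda)=0$.

We check finiteness and the step condition by induction. Suppose that $\sum_JW_J(y)<\infty$. For all $J$,
$$0\le W_J(y\omega)\le W_J(y)+g_J(y,\omega).$$
Indeed, the second inequality is an equality if $J$ is eventually settled at all prefixes of $y$. Otherwise $J$ is not called at $y$ and $W_J(y\omega)=0$.

It follows that the negative parts of the numbers $g_J(y,\omega)$ are summable. Their partial sums, taken in order of service, have the form $1-a(\omega)\in[0,1]$. So their series converges absolutely, and the current vector converges to a point $a_y\in S$ with $a_y(\omega)=1-\sum_Jg_J(y,\omega)$. Therefore $F_0(y\omega)$ is finite and at least $F_0(y)+a_y(\omega)$. Thus $F_0$ is a superloss process.

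### The regret on a sequence

Suppose that some algorithm is $r$-optimal on $\alpha$, and fix $\varepsilon>0$. Choose $j$ such that $B_j$ is $r$-optimal on $\alpha$ and $(1+2/j)^2\le1+\varepsilon$. Let
$$Q=\{i\le j:\ B_i\text{ works on }\alpha\},$$
so that $\max Q=j$. Choose $n_0$ such that $\bigcup_NE_N(\alpha^n)\cap[1,j]=Q$ for all $n\ge n_0$. Put
$$\mathcal L=\{J:\ J\subseteq Q\ \text{ or }\ Q\cap[1,\max J]\not\subseteq J\}.$$
Every account in $\mathcal L$ is eventually settled at every prefix of $\alpha$, because $Q\subseteq E_N(\alpha^n)$ for large $N$.

Fix $y=\alpha^n$ with $n\ge n_0$. Then $Q$ is called at $y$, at some time $N_0$. We claim that an account called at $y$ belongs to $\mathcal L$ exactly when it is served no later than $Q$.

- A called account with $\max J\le j$ is a subset of $Q$. It is settled by time $N_0$, so it is served no later than $Q$.
- An account with $\max J>j$ called before time $N_0$ omits an element of $Q$. It belongs to $\mathcal L$ and is served before $Q$.
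- An account with $\max J>j$ called at time $N_0$ or later properly contains $Q$. It does not belong to $\mathcal L$ and is served after $Q$.

For $t>n_0$, let $h_t,c_t,d_t$ be the stake, label, and input of $Q$ on trial $t$ of $\alpha$. Let $a_t^+$ be the current vector at $\alpha^{t-1}$ just after $Q$ is served. The claim gives
$$\sum_{J\in\mathcal L}\big(W_J(\alpha^t)-W_J(\alpha^{t-1})\big)=1-a_t^+(\alpha_t),$$
and
$$a_t^+(\alpha_t)=B_j(\alpha^{t-1})(\alpha_t)+(1-h_t)d_t.$$
Dropping the nonnegative capitals outside $\mathcal L$ from the definition of $F_0$, we obtain
$$F_0(\alpha^n)\le\mathrm{Loss}_{B_j}(\alpha^n)+\sum_{n_0<t\le n}(1-h_t)d_t+O(1).\tag{5}$$

For $i=0,\dots,j$, define an algorithm $R_i$ as follows. If $|y|<n_0$, it outputs $B_j(y)$. Otherwise it waits until $Q$ is called at $y$. It then outputs the vector that $Q$ found if the label of $Q$ is $i$, and $B_j(y)$ if not.

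Each $R_i$ works on $\alpha$, and
$$\mathrm{Loss}_{B_j}(\alpha^n)-\mathrm{Loss}_{R_i}(\alpha^n)=-\sum_{n_0<t\le n:\ c_t=i}d_t.$$
By the $r$-optimality of $B_j$, these $j+1$ quantities are at most $Cr(n)$ for a common $C$. The rule of $Q$ has read at most $n_0$ other inputs, and $r$ is nondecreasing. Hence its quantity $\rho$ after trial $n$ is $O(r(n))$. By (2) and (5),
$$F_0(\alpha^n)\le\mathrm{Loss}_{B_j}(\alpha^n)+O\big(r(n)^{1+\varepsilon}\big).$$
Since $B_j$ is $r$-optimal, $F_0$ has property (i).

### The worst-case bound

We use the following observation twice. Let $F$ be the infimum of a nonincreasing sequence of functions that satisfy the step condition and are at least $-1$ at $\Lambda$. Then $F$ satisfies the step condition, by compactness of $S$. So does the function $\widehat F$ that equals 0 at $\Lambda$ and $F+1$ elsewhere.

First we enumerate the superloss processes up to constants (compare [VW98]). Let $H$ be any function semicomputable from above. Take nonincreasing approximations $H_N$ that are rational at finitely many strings and infinite elsewhere, with $H_0\equiv+\infty$. Define $V_N$ to be infinite on all sufficiently long strings and, by backward recursion,
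$$V_N(y)=\min\Big(H_N(y),\ \max_{s\in S}\min_\omega\big(V_N(y\omega)-s(\omega)\big)\Big).$$
The functions $V_N$ are uniformly computable, nonincreasing in $N$, and satisfy the step condition. Let $V$ be their infimum over the enumerable set of $N$ with $V_N(\Lambda)>-1$. Then $\widehat V$ is a superloss process.

If $H$ is itself a superloss process, backward induction gives $H\le V_N\le H_N$, so $\widehat V\le H+1$. We thus obtain uniformly semicomputable superloss processes $L_1,L_2,\dots$ such that every superloss process is at least $L_j-1$ for some $j$.

Now list the pairs $(j,m)$ of positive integers. For the $i$th pair, put $\tau=2^m$, $w=2^{-j}4^{-m}$, and
$$F_i(x)=-\tau\ln\Big(e^{-F_{i-1}(x)/\tau}+w\,e^{-L_j(x)/\tau-|x|/\tau^2}\Big).$$

This operation preserves the step condition. Let $a,b\in S$ witness it at $y$ for $F_{i-1}$ and $L_j$, and let $h$ be the share of the second summand at $y$. Put $z=(a(\omega)-b(\omega))/\tau$. Since $|z|\le1/\tau\le1/2$, we have $e^{z-1/\tau^2}\le e^{z-z^2}\le1+z$. Hence
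$$e^{-(F_i(y\omega)-F_i(y))/\tau}\le e^{-a(\omega)/\tau}(1+hz)\le e^{-((1-h)a(\omega)+hb(\omega))/\tau},$$
and $(1-h)a+hb\in S$.

Clearly $F_i\le F_{i-1}$. Since $F_{i-1}(\Lambda)\le0$, we also have $F_i(\Lambda)\ge F_{i-1}(\Lambda)-\tau w$. The numbers $\tau w$ sum to 1. The $F_i$ are uniformly semicomputable from above, because the formula is monotone in $F_{i-1}(x)$ and $L_j(x)$.

Let $F=\inf_iF_i$ and $\mathcal K=\widehat F$. Then $\mathcal K$ is a superloss process, and $\mathcal K\le F_0+1$ gives (i). For $|x|=n\ge1$ and all $j,m$,
$$\mathcal K(x)\le L_j(x)+n2^{-m}+2^m\ln(2^j4^m)+1.$$
Taking the least $m\ge1$ with $4^m\ge n/\ln(n+1)$ gives (ii). $\square$

## Appendix C: Lower Bounds

In the absolute-loss game, every $s\in S$ dominates the loss vector of the prediction $\gamma=s(0)$. We may therefore regard strategies as taking values in $[0,1]$. Let $A_1,A_2,\dots$ list all algorithms of this form, and let $Z$ be the algorithm that always predicts 0.

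The *gain* of a strategy $A$ with predictions $\gamma_t$ is
$$g_A(x)=\mathrm{Loss}_Z(x)-\mathrm{Loss}_A(x)=\sum_{t\le|x|}\gamma_t(2x_t-1).$$
We write $g_i$ for $g_{A_i}$.

### A tree on which the strategy cannot take risks

**Lemma 2.** *Let a total strategy $U$ be optimal on every sequence on which $Z$ is optimal. Then there are a constant $c$, a tree $T$ of strings rooted at some string $y$, and a $\{0,1\}$-valued algorithm $B$, defined on $T$ and on the prefixes of $y$, such that for all $x\in T$:*

1. *$x0\in T$, and $x1\in T$ if and only if $B(x)=1$;*
2. *$B(x0^l)=1$ for some $l\ge0$;*
3. *$g_U(x)>-c$.*

*Proof.* We maintain a string $y$, a finite set $I$ of indices, and integer caps $c_i>g_i(y)$ for $i\in I$. Initially $y=\Lambda$ and $I=\varnothing$. Call an extension $x$ of $y$ *admissible* if $g_i(x')$ is defined and less than $c_i$ whenever $i\in I$ and $y\sqsubseteq x'\sqsubseteq x$.

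Round $j=1,2,\dots$ has three steps.

- If $g_j(y)$ is defined, add $j$ to $I$ and choose its cap.
- While some $A_i$ with $i\in I$ is undefined at an admissible $x$, replace $y$ by $x$ and remove $i$ from $I$. When this ends, $x0$ is admissible whenever $x$ is.
- If some admissible $x$ has $g_U(x)\le-j$, replace $y$ by $x0$ and begin the next round. Otherwise stop.

Suppose that we never stop. Then the strings $y$ converge to a sequence $\alpha$. An algorithm $A_i$ working on $\alpha$ enters $I$ and is never removed, so its gain on $\alpha$ is bounded above. Hence $Z$ is optimal on $\alpha$. But $g_U$ is unbounded below on $\alpha$, a contradiction.

So we stop in some round $j$. Let $c=j$, and let $T$ be the set of admissible strings. For extensions $x$ of $y$, put $B(x)=1$ if $g_i(x)+A_i(x)<c_i$ for all $i\in I$, and $B(x)=0$ if one of these inequalities fails. Put $B=0$ on all other strings. Properties 1 and 3 hold by construction.

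For property 2, fix $i\in I$. If $\sum_lA_i(x0^l)=\infty$, then $g_i(x0^l)\to-\infty$. Otherwise $A_i(x0^l)\to0$, while $g_i(x0^l)\le g_i(x)<c_i$. In both cases the $i$th inequality holds at $x0^l$ for all large $l$. $\square$

Call $x\in T$ *free* if $B(x)=1$.

*Proof of Theorem 3.* It suffices to refute a total $\{0,1\}$-valued strategy $U$ with the stated property. Lemma 2 applies to $U$, since optimality of $Z$ in the absolute-loss game implies its optimality in the simple prediction game.

Follow the path in $T$ that appends $1-U(x)$ at free strings and 0 at the others. Along it, $g_U$ never increases, and it drops by 1 whenever $U$ predicts 1. By property 3, $U$ eventually always predicts 0. From then on the next bit equals $B(x)$, so $B$ has bounded loss and is optimal. However, $U$ errs at every free string, and by property 2 the path has infinitely many of them. $\square$

### A conditioned walk

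**Lemma 3.** *In the setting of Lemma 2, let $x\in T$ and $w=g_U(x)+c$. Let $R_1,\dots,R_k$ be strategies defined on the prefixes of $x$ and on its extensions in $T$. For all integers $\tau\ge1$ and $v\ge2$, there is a proper extension $z\in T$ of $x$ such that:*

1. *at every string between $x$ and $z$, each difference $\mathrm{Loss}_B-\mathrm{Loss}_{R_i}$ exceeds its value at $x$ by less than $\tau$;*
2. *from $x$ to $z$, the difference $\mathrm{Loss}_U-\mathrm{Loss}_B$ grows by at least $(v-1)\tau-3w(3v)^{k+1}$.*

*Proof.* Put $R_0=Z$. We extend $x$ at random. At strings that are not free we append 0. At a free string we make a *move* $\xi=\pm1$, appending the bit $(1+\xi)/2$.

Keep numbers $u_0,\dots,u_k$, all initially $\tau$. A move changes $u_i$ by $b_i\xi$, where $b_i\in[0,1]$ is 1 minus the prediction of $R_i$. In particular, $b_0=1$. Since $B$ suffers no loss at strings that are not free, $\mathrm{Loss}_{R_i}-\mathrm{Loss}_B$ has always grown by at least $u_i-\tau$. So property 1 holds as long as all $u_i$ stay positive.

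Put
$$M=\prod_{i=0}^ku_i,\qquad M^\pm=\prod_{i=0}^k\max(0,u_i\pm b_i).$$
Then $M^++M^-\ge2M$. If $b_i\le u_i$ for all $i$, this follows by expanding the products. Otherwise $M^+\ge2M$.

Choose $\xi=\pm1$ with probabilities $M^\pm/(M^++M^-)$. Then all $u_i$ stay positive.

Let $W=g_U+c$, which is positive on $T$. It does not increase between moves. A move changes it to $W\pm\gamma$, where $\gamma$ is the prediction of $U$, and both values are positive. The conditional expectation of $W/M$ after the move is therefore at most
$$\frac{(W+\gamma)+(W-\gamma)}{M^++M^-}\le\frac WM.$$
So $W/M$ is a nonnegative supermartingale starting at $w/\tau^{k+1}$.

Stop when $u_0=v\tau$. Since $M^-/M^+\le(u_0-1)/(u_0+1)$, the conditional mean $\beta$ of each move is at least $1/u_0\ge1/(v\tau)$. Over any bounded number of moves before stopping, $\mathbf E\sum\beta=\mathbf Eu_0-\tau\le(v-1)\tau$. Hence the walk stops almost surely. Also $\mathbf Eu_i=\tau+\mathbf E\sum b_i\beta\le v\tau$.

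By Fatou's lemma, at the stopping time $\mathbf Eu_i\le v\tau$ and $\mathbf E(W/M)\le w/\tau^{k+1}$. By Markov's inequality, with positive probability both of the following hold: the arithmetic mean of the $u_i$ is at most $3v\tau$, and $W/M\le3w/\tau^{k+1}$.

Fix such a path, with endpoint $z$. Then $M\le(3v\tau)^{k+1}$, so $W\le3w(3v)^{k+1}$. Along the path, $g_B$ grows by $(v-1)\tau$, while $g_U$ grows by $W-w<W$. This gives property 2. $\square$

*Proof of Theorem 2.* Theorem 1 gives (c)$\Rightarrow$(a), and Subsect. 2.2 gives (a)$\Rightarrow$(b). Suppose that $U$ satisfies (b) and that (c) fails. Taking $r\equiv1$ shows that Lemma 2 applies to $U$.

We construct strings $z_0=y,z_1,z_2,\dots$ in $T$, each extending the previous one, and integers $\tau_0=1<\tau_1<\tau_2<\cdots$. In phase $m$, first extend $z_{m-1}$ to a string $x\in T$ such that each of $A_1,\dots,A_m$ is either undefined at a prefix of $x$ or defined at all extensions of $x$ in $T$. This takes at most $m$ successive extensions. Let $w=g_U(x)+c$.

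With $v=\lfloor\tau^{1/(m+2)}\rfloor$, we have
$$(v-1)\tau-3w(3v)^{m+1}-|x|\sim\tau^{1+1/(m+2)}\qquad(\tau\to\infty).$$
Since (c) fails and $\varphi$ is nondecreasing, $\varphi(\tau)\le\tau^{1+1/(m+3)}$ for arbitrarily large integers $\tau$. We can therefore choose $\tau=\tau_m>\max(\tau_{m-1},|x|)$ so that $v\ge2$ and the left-hand side is at least $m\varphi(\tau_m)$.

Apply Lemma 3 to those of $A_1,\dots,A_m$ that are defined on all prefixes of $x$. We obtain $z_m$ with
$$\mathrm{Loss}_U(z_m)-\mathrm{Loss}_B(z_m)\ge m\varphi(\tau_m).\tag{6}$$

Let $\alpha$ be the limit of the $z_m$. Let $r(n)=\tau_m$ for the least $m$ with $n\le|z_m|$. If $A_i$ works on $\alpha$, then throughout each phase $m\ge i$,
$$\mathrm{Loss}_B(\alpha^n)-\mathrm{Loss}_{A_i}(\alpha^n)\le|x|+\tau_m\le2r(n).$$
Hence $B$ is $r$-optimal on $\alpha$. By (6), $U$ is not $\varphi(r)$-optimal on $\alpha$, a contradiction. $\square$

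## Appendix D: Proof of the Characterization for Sources

*Proof of Theorem 4.* Below, $\mathbf E_t$ and $e_t$ denote expectation and excess risk under $P_t$.

### Part (i)

Let $A$ output a rational $a_t\in S$ with $e_t(a_t)\le2^{-t}$. Fix a total strategy with outputs $b_t$, and put $X_t=a_t(\alpha_t)-b_t(\alpha_t)$. The definition of $\Delta$ gives
$$\mathbf E_tX_t+\tfrac1\tau\mathbf E_tX_t^2\le\Delta(P_t,\tau)+2^{1-t}.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\frac1\tau\sum_{t\le n}\big(X_t-\Delta(P_t,\tau)-2^{1-t}\big)\Big)$$
is a nonnegative supermartingale starting at 1.

For $\tau=2^m$, this process is almost surely bounded, and it exceeds $m^2$ with probability at most $m^{-2}$. By the Borel–Cantelli lemma, almost surely there is $C$ such that for all $m$ and $n$,
$$\sum_{t\le n}X_t\le\sum_{t\le n}\Delta(P_t,2^m)+2+2^m(2\ln m+C).$$
Taking $2^m=\theta(n)$ gives the required bound for this strategy.

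Each algorithm extends to a total strategy, and each superloss process dominates the loss of one. There are countably many of both, so (i) follows.

### Part (ii)

Fix an algorithm $B$ with outputs $b_t$. We construct a rival that works wherever $B$ does. It runs in phases $m=4,5,\dots$, using $\tau=2^m$ in phase $m$.

Let $s,s'$ attain $\Delta=\Delta(P_t,\tau)$. Since $(s-s')^2\le2(b_t-s)^2+2(b_t-s')^2$, some $u\in\{s,s'\}$ satisfies
$$\tfrac2\tau\mathbf E_t(b_t-u)^2-e_t(u)\ge\Delta/2.$$
Moreover, $\mathbf E_t(b_t-u)\ge-e_t(u)$. The rival can therefore compute a rational $u_t\in S$ and a rational $\delta_t$, with $\max(0,\Delta-2^{-t})\le\delta_t\le\Delta$, such that $X_t=b_t(\alpha_t)-u_t(\alpha_t)$ satisfies
$$\mathbf E_tX_t+\tfrac2\tau\mathbf E_tX_t^2\ge\delta_t/2.\tag{7}$$
Indeed, it can certify either $\Delta<2^{-t}$ or $\Delta>0$. In the first case it takes $u_t=b_t$ and $\delta_t=0$. In the second it takes a suitable $\delta_t<\Delta$ and searches the nets of $S$. The rival outputs $u_t$.

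Let $Y$ and $V$ be the sums of $X_t$ and $\delta_t$ over the current phase. The phase *succeeds* as soon as $Y\ge\tau/m^2$. Otherwise it *fails* as soon as $V\ge\tau/8$. In either case the next phase begins.

Using $e^z\ge1+z+z^2/4$ for $|z|\le1$, together with (7), we get
$$\mathbf E_te^{8X_t/\tau}\ge1+4\delta_t/\tau\ge e^{2\delta_t/\tau}.$$
So $\exp((8Y-2V)/\tau)$, stopped when the phase ends or $B$ becomes undefined, is a submartingale starting at 1. It is bounded by $H=\exp(8/m^2+8/\tau)$, and on failure it is at most $He^{-1/4}$.

Given that the phase starts, its probability $f$ of failure therefore satisfies
$$1\le H\big(1-f(1-e^{-1/4})\big).$$
Hence $f=O(m^{-2})$, and almost surely only finitely many phases fail. Whenever phase $m$ is completed, the rival is then ahead of $B$ by at least $2^m/m^2-C$, where $C$ does not depend on $m$.

Suppose that $B$ works on $\alpha$ and that phase $m$ has not been completed by trial $n$. Since $\Delta$ is nonincreasing in $\tau$,
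$$\sum_{t\le n}\Delta(P_t,2^m)\le1+\sum_{t\le n}\delta_t\le1+\sum_{l=4}^m(2^l/8+1)\le2^m,$$
so $\theta(n)\le2^m$. Thus, if $\theta(n)\ge32$, the phase with $2^m=\theta(n)/2$ has been completed by trial $n$. If $B$ is $r$-optimal, the lead of the rival at that moment is $O(r(n))$. There are countably many algorithms $B$, so (ii) follows.

### The consequences

Part (i), applied to $\mathcal K$, bounds $\mathrm{Loss}_A-\mathcal K$ from above. Part (i) and Theorem 1 bound $\mathcal K-\mathrm{Loss}_A$ from above. By (i) and (ii), almost surely an optimal algorithm exists exactly when $\theta$ is bounded. Since $\Delta$ is nonincreasing in $\tau$, this is equivalent to (3). $\square$

## Appendix E: Merging with Movement Costs

*Proof of Theorem 5.* Consider the merger of strategies $A$ and $B$, whose losses on trial $t$ are $\ell_t^A$ and $\ell_t^B$. Its pair of consecutive decisions $(\gamma_{t-1},\gamma_t)$ is a convex combination of three pairs:

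- the pair of $A$, with weight $1-\max(h_{t-1},h_t)$;
- the pair of $B$, with weight $\min(h_{t-1},h_t)$;
- a pair with one decision from each, with weight $|h_t-h_{t-1}|$.

Its loss on trial $t$ is therefore at most $(1-h_t)\ell^A_t+h_t\ell^B_t+|h_t-h_{t-1}|$. With delay $j$, Lemma 1 shows that the total loss of the merger is at most
$$\min\Big(\mathrm{Loss}_A+\pi,\ \ \mathrm{Loss}_B+j+C(k,\pi)\,\rho^{(1+2/k)^2}\Big).\tag{8}$$

The $i$th rival $R_i$ suffers the loss of the strategy it follows, plus at most 1 at each switch. So $\mathrm{Loss}_B-\mathrm{Loss}_{R_i}\ge G_i$, and on a string $x$,
$$\rho\le1+\max_{i,\ y\sqsubseteq x}\big(\mathrm{Loss}_B(y)-\mathrm{Loss}_{R_i}(y)\big).\tag{9}$$

List $\mathcal C$ as $B_1,B_2,\dots$, with every member occurring infinitely often. Put $U_0=B_1$. Let $U_j\in\mathcal C$ be the merger of $U_{j-1}$ and $B_j$ with $k=j$, $\pi=2^{-j}$, and delay $j$.

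On trial $t$, all $U_j$ with $j\ge t$ make the same decision. Let $U$ make that decision. The first bound in (8) gives $\mathrm{Loss}_U\le\mathrm{Loss}_{U_j}+1$ for every $j$.

Given $B$ and $\varepsilon$, choose $j$ with $B_j=B$ and $(1+2/j)^2\le1+\varepsilon$. Let $\mathcal R$ consist of the $j+1$ rivals associated with the merger $U_j$. The second bound in (8), together with (9), completes the proof. $\square$
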